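# DETER: Credible Best Arm Identification for Strategic Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms for Best Arm Identification (BAI) in strategic linear bandits discipline the arms with a grim trigger: an arm whose rewards contradict its reports is discarded. We ask whether the learner would want to carry out this threat. An algorithm is *credible* if, in equilibrium, its output is an optimal choice given everything the learner has seen. The cost of credibility depends on who knows the latent vector $\theta^*$. If the learner knows it, reports are useless in the worst case: finding a $\zeta$-optimal arm among $K$ with probability $1-\delta$ takes $\Theta(K\log(1/\delta)/\zeta^2)$ pulls, even with the best communication protocol and the best equilibrium. If only the arms know $\theta^*$, and it is atomless and independent of the i.i.d. arm means, then our algorithm DETER (DEcoy-Tested Encrypted Reports) has a credible equilibrium that uses $O(\log^3(K/\delta\zeta)/\zeta^2)$ pulls, for every distribution of the means. Thus, on one and the same prior, revealing $\theta^*$ to the learner raises the necessary budget from polylogarithmic to linear in $K$.

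## I. INTRODUCTION

Suppose that a platform collects the profiles of $K$ applicants, conducts $T$ interviews, and passes the complete file to an employer. To discourage exaggeration, it announces that anyone whose interviews fall short of their profile will be rejected. If this warning works, the profiles are honest, and a poor interview is only bad luck. The employer will then hire the applicant with the best profile after all. Applicants who foresee this will ignore the warning.

Li and Zhong [1] model such hiring as fixed-budget BAI in strategic linear bandits. Each arm knows its own feature and the latent vector $\theta^*$, reports what it likes, and wants to be selected. Their algorithm MESHA combines uniform sampling with a Grim Trigger Condition (GTC). Its analysis assumes that the learner is bound to the announced output rule. We study what remains when the learner can commit to its interviews but cannot commit to selecting an arm that it believes to be inferior.

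The answer turns on a detail of that model: the arms know $\theta^*$ and the learner does not. This looks like a handicap for the learner. We show that it can make the grim trigger credible, and that without it reports are useless in the worst case.

### A. Literature Review

**Best Arm Identification.** Without features, $\Theta(K\log(1/\delta)/\zeta^2)$ pulls are necessary and sufficient [2], [3]. Truthful features allow large savings through optimal design [4], which strategic reports can defeat [1].

**Bandits with Strategic Arms.** Strategic arms were studied in [5]. Misreported features were treated for regret minimization in [6], which introduced the GTC, and for BAI in [1]. The guarantee in [1] corresponds to a budget of $\tilde O(Kd^2\log(1/\delta)/\zeta^2)$ in dimension $d$. All of these works assume a fully committed learner.

**Verification without Commitment.** The tension between honest reports and credible audits is classical [7]. With hard evidence, commitment is often unnecessary [8]. The closest work to ours is by Silva, who shows for one agent that commitment matters when evidence is noisy [9], and studies when communication helps a decision maker who has a noisy signal [10]. Hörner and Onuchic [11] find that commitment has no value in a contest between an expert and a quack. These papers do not consider adaptive sampling or how its cost grows with the number of agents.

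**Tools We Borrow.** Noisy communication can substitute for commitment [12], and players can replace a mediator by talking to one another [13], [14]. Exponential weights with verification and redrawing appear in [15], where verification is exact. Our decoys are related to the trick questions of [16], and our spot check uses the quadratic scoring rule [17].

### B. Contributions

- **Credible BAI.** We formulate credibility for strategic BAI and determine its worst-case cost when $\theta^*$ is public.
- **The DETER Algorithm.** When $\theta^*$ is hidden, we construct an exact Nash equilibrium with an exactly posterior-optimal output. Its budget is polylogarithmic in $K$ and independent of $d$ (Theorem 6). Rewards cannot be hidden from the learner, so every punishment must remain optimal after they are seen.
- **Failure of All Credible Algorithms with a Public Latent Vector.** We prove a tight lower bound that is linear in $K$ (Theorem 8). It covers arbitrary reports, any finite number of rounds, and private conversations with each arm. Its core is a counting argument about the last arm to admit that it is bad.

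## II. PROBLEM FORMULATION

### A. Underlying Dynamics

There are $K\ge2$ arms. The latent vector $\theta^*$ and the features $x_1,\dots,x_K$ lie in the unit ball of $\mathbb R^d$. Arm $i$ knows $(x_i,\theta^*)$. Its mean is $\mu_i=\langle\theta^*,x_i\rangle$, and its gap is $\Delta_i=\max_j\mu_j-\mu_i$. Ties are allowed. A pull of arm $i$ returns an independent $\mathcal N(\mu_i,1)$ reward. Fix $\zeta\in(0,1]$ and $\delta\in(0,1)$. An arm is *good* if $\Delta_i<\zeta$ and *bad* otherwise.

To speak of the learner's beliefs, we add a commonly known prior to the model of [1].

**Assumption 1.** Given $\theta^*$, the features are i.i.d., and the law $F$ of $\mu_i$ does not depend on $\theta^*$.

This holds if $\|\theta^*\|_2=1$ and the features are drawn independently from a rotation-invariant law. Every $F$ on $[-1,1]$ can occur: take $\|\theta^*\|_2=1$ and $x_i=\mu_i\theta^*$. We call $\theta^*$ *public* if the learner observes it at the start, and *hidden* otherwise.

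**Protocol 1.** An algorithm $\mathcal A$ runs for at most $N<\infty$ rounds and makes at most $T$ pulls. In each round:

1. The arms simultaneously send reports to the learner.
2. The learner either stops and outputs an arm $i_{\rm out}$, or pulls at most one arm and then sends a message to each arm.

The learner must stop by round $N$. It chooses $N$ and the report and message spaces, which are standard Borel. Any such report can be encoded as a feature vector.

The *transcript* $H$ consists of everything the learner has seen and done. The *view* of an arm consists of $\theta^*$, its own past reports, the messages it has received, and any prescribed part of the past transcript. Arms forget nothing. This includes the protocol of [1], where the learner sends no messages.

### B. Nash Equilibrium and Credibility

A strategy $\sigma_i$ maps the feature and view of arm $i$ to a distribution over reports. All probabilities include the draw from the prior.

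**Definition 2 (Nash Equilibrium).** We write $\boldsymbol\sigma\in\mathrm{NE}(\mathcal A)$ if no arm $i$ can increase $\mathbb P(i_{\rm out}=i)$ by changing $\sigma_i$.

**Definition 3 (Credibility).** A pair $(\mathcal A,\boldsymbol\sigma)$ is *credible* if $\boldsymbol\sigma\in\mathrm{NE}(\mathcal A)$ and, almost surely,
$$i_{\rm out}\in\arg\min_{j}\ \mathbb P(\Delta_j\ge\zeta\mid H).$$
Its *failure probability* is $\mathbb P(\Delta_{i_{\rm out}}\ge\zeta)$.

Only the final choice is constrained. The learner may still commit to its questions, its pulls, its stopping time and its tie-breaking.

## III. THE DETER ALGORITHM

DETER has two layers. The inner layer selects an arm using *bids*, which are claimed means. The outer layer lets the arms run this selection without showing the bids to the learner. Throughout this section, $K\ge3$.

### A. Selection from Bids

For an absolute constant $C_0$ fixed in Appendix A, set
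$$L=C_0\log\frac K{\delta\zeta},\qquad \varepsilon=e^{-L},\qquad n=\Big\lceil\frac{(41L)^2}{\zeta^2}\Big\rceil,\qquad R=\lceil6L\rceil,\qquad \gamma=\sqrt{\frac{2n}\pi},\qquad w=\frac1{K\sqrt n}.$$
Bids lie in a finite grid $\mathcal B\subset[-1,1]$ that contains $\pm1$ and has mesh at most $\varepsilon/\sqrt n$. A bid $b_i$ is *accurate* if $|b_i-\mu_i|\le w$. To *audit* an arm is to pull it $n$ times and average these rewards.

For $Y\sim\mathcal N(\mu,1)$, let $\psi(\mu)=\mathbb P(Y\ge4\mid3\le Y\le5)$. Define
$$a(y,b)=\begin{cases}\frac\delta6\Big[2-\operatorname{sgn}(y)\big(\mathbf 1\{|y|\ge4\}-\psi(\operatorname{sgn}(y)\,b)\big)^2\Big],&3\le|y|\le5,\\[2pt] 1,&|y|>L,\\ 0,&\text{otherwise.}\end{cases}$$

**Algorithm 1 (Selection from bids $b_1,\dots,b_K$).**

1. **Spot check.** Pull a uniformly random arm $A_0$ once, and let $y$ be the reward. Stop with probability $a(y,b_{A_0})$. On stopping, output $A_0$ if $y>0$, and a uniformly random other arm if $y<0$.
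2. Rank the arms by bid, breaking ties uniformly at random. Let $I$ be first and $J$ second.
3. **Contest,** used if $b_I-b_J\le\zeta/2$. Let $S=\{k:b_k\ge b_I-3\zeta/4\}$.
   - Up to $R$ times, draw $k\in S$ with probability proportional to $e^{\gamma b_k}$ and audit it. Output $k$ if its average is at least $b_k$.
   - If all $R$ audits fail, output whichever of $I,J$ was drawn less often, choosing $I$ in a tie.
4. **Grim trigger,** used if $b_I-b_J>\zeta/2$.
   - With probability $1-\varepsilon/2$, audit $I$. Output $J$ if the average is below $b_J+\zeta/8$, and output $I$ otherwise.
   - With probability $\varepsilon/2$, audit a uniformly random arm other than $I$, called the *decoy*, and output $I$.

The contest and the trigger make the gain from any lie very small. The spot check makes every inaccurate bid cost more than this gain.

**Lemma 4.** Fix the means, and suppose that all arms other than $i$ bid accurately. Let $b^\circ$ be the largest grid point not exceeding $\mu_i$. Then $b^\circ$ is accurate, and it gives arm $i$ a strictly higher selection probability than any inaccurate bid.

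The decoy makes the trigger credible. A learner who sees the audited arm rejected concludes that it was probably a decoy, and that the recommended arm is the leader. Call the sequence of pulls and rewards, together with the output, the *record*.

**Lemma 5.** Suppose that the pairs $(\mu_i,b_i)$ are i.i.d. and all bids are accurate. Almost surely, the output of Algorithm 1 minimizes the conditional probability of being bad given the record.

### B. Encrypted Reports

Identify $\mathcal B$ with a cyclic group, and let $\mathcal G=\mathcal B\times(\mathbb R/\mathbb Z)$. If the law of $\theta^*$ has no atoms, there is a Borel function $(\kappa_1,\dots,\kappa_K)$ of $\theta^*$ that is uniform on $\mathcal G^K$. Every arm can compute it.

**The learner.** In round 1, DETER collects reports $c_1,\dots,c_K\in\mathcal G$ and forwards them to all arms. In each later round, every arm reports an instruction, "pull $k$" or "output $k$". The learner executes the instruction of a strict majority and announces any reward. It outputs arm 1 if there is no majority or if the budget would be exceeded.

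**The arms.** Given a bidding rule $\beta$, the profile $\boldsymbol\sigma^\beta$ is as follows. Arm $i$ draws $b_i\sim\beta(\cdot\mid\mu_i)$ and a uniform $\omega_i\in\mathbb R/\mathbb Z$, and reports
$$c_i=(b_i,\omega_i)+\kappa_i.$$
It then decrypts all reports and simulates Algorithm 1, using $\sum_k\omega_k$ as the seed for all random choices. In each later round it reports the next instruction of this simulation.

### C. Failure Probability Bound of DETER

**Theorem 6.** Let $K\ge3$, let Assumption 1 hold, and let $\theta^*$ be hidden with an atomless law. There is a bidding rule $\beta$ such that $(\mathrm{DETER},\boldsymbol\sigma^\beta)$ is credible and has failure probability at most $\delta$, with budget
$$T=1+Rn=O\Big(\frac1{\zeta^2}\log^3\frac K{\delta\zeta}\Big).$$
The implied constant is absolute.

Table I compares the guarantees. Theorem 6 concerns one equilibrium, whereas the bound in [1] is stated for all equilibria. DETER also has uninformative equilibria. The lower bound of the next section holds even for the best equilibrium.

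**Table I. Budgets for failure probability $\delta$.**

| Result | $\theta^*$ | Budget | Credibility |
|---|---|---|---|
| MESHA [1] | hidden | $\tilde O(Kd^2\log(1/\delta)/\zeta^2)$ | not considered |
| Optimal worst-case budget (Theorem 8) | public | $\Theta(K\log(1/\delta)/\zeta^2)$ | required |
| DETER (Theorem 6) | hidden | $O(\log^3(K/\delta\zeta)/\zeta^2)$ | achieved |

## IV. FURTHER DISCUSSION: A PUBLIC LATENT VECTOR

A learner who knows $\theta^*$ and faces truthful arms needs no pulls at all. Strategic arms change this completely. Let $\Pi_p$ be a prior in which $\theta^*$ has any law on the unit sphere and $x_i=\mu_i\theta^*$. Independently, each arm is *high* ($\mu_i=\zeta$) with probability $p\in(0,1)$ and *low* ($\mu_i=0$) otherwise.

### A. Vulnerability of a Plain Grim Trigger

**Example 7.** Ask every arm whether it is high. If none says so, hold a uniform lottery. Otherwise audit a claimant and reject it if its rewards are poor. For $p\le1/K$ and a long enough audit, the lottery is meant to outweigh a low arm's small chance of passing. However, if the answers are truthful, a sole claimant is known to be the only high arm. Rejecting it is then never posterior-optimal, so the pair is not credible.

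One might try to repair this with mixed strategies. One might also question the arms privately in a secret order, so that an unquestioned arm remains as a fallback. No such repair succeeds.

### B. Vulnerability of Every Credible Algorithm

**Theorem 8.** Let $\theta^*$ be public and $\delta\le1/64$. Under $\Pi_p$ with $p=\sqrt\delta/K$, every credible pair with failure probability at most $\delta$ has
$$T\ge\frac K{2\zeta^2}\log\frac1{64\delta}.$$
Conversely, every prior admits a credible pair with failure probability at most $\delta$ and $T=O(K\log(1/\delta)/\zeta^2)$.

Theorems 6 and 8 give the following separation.

**Corollary 9.** Let $d\ge2$, $\zeta=1/2$ and $\delta=1/100$. Consider $\Pi_{1/(10K)}$ with $\theta^*$ uniform on the sphere. The smallest budget of a credible pair with failure probability at most $\delta$ is $O(\log^3K)$ if $\theta^*$ is hidden, and $\Theta(K)$ if it is public.

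**Remark 10.** The lower bound uses only one consequence of credibility: the learner never selects an arm known to be low while another may be high. It therefore also covers a learner who maximizes the posterior mean, or who cannot commit to its pulls either. The obstacle is credibility alone, since the incentive and accuracy arguments for DETER do not use the secrecy of $\theta^*$.

## V. PROOF SKETCH OF THEOREM 8

Fix a credible pair under $\Pi_p$ with $\theta^*$ public. Let $\sigma_i^1$ and $\sigma_i^0$ be the strategies of arm $i$ when it is high and low. The arm *concedes* when it sends a report that its high type would never send at that view. Appendix E gives the formal definition. Rewards alone never rule out that an arm is high, which yields the first lemma.

**Lemma 11.** Almost surely, if the selected arm has conceded, then every arm has conceded.

Hence all the arms together gain at most $\mathbb P(\text{all concede})$ after conceding. But whenever all concede, some arm is last, and it would have won for certain by holding out. These forgone wins already total at least $\mathbb P(\text{all concede})$, even if no arm knows when it is last. So holding out can bring no other benefit. We transfer this conclusion to the high type with an indifference principle.

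**Lemma 12.** Suppose that, in every round and at every view, the report distribution of $\sigma_i'$ is absolutely continuous with respect to that of $\sigma_i^1$. Then $\sigma_i'$ gives a high arm $i$ its equilibrium payoff $W_i:=\mathbb P(i_{\rm out}=i\mid\mu_i=\zeta)$.

Let $\tilde{\mathbb P}_i$ be the law of the run when arm $i$ is high but plays $\sigma_i^0$, and the other arms follow the prior and the equilibrium. Let $\mathbb P_0$ be the equilibrium law given that all arms are low.

**Lemma 13.** There are transcript events $G_1,\dots,G_K$ such that $W_i=\tilde{\mathbb P}_i(G_i)$ for all $i$ and $\sum_i\mathbb P_0(G_i)\le1$.

Thus a successful learner can locate a high arm even when all arms talk as if they were low. A standard change of measure, as in [3], then gives the bound.

## VI. CONCLUSION AND FUTURE DIRECTIONS

A learner will carry out a grim trigger only if it is uncertain enough about the arms. With a public latent vector, there are priors on which no conversation provides this uncertainty while saving pulls. A latent vector known only to the arms does provide it, and a polylogarithmic budget then suffices.

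Three questions remain open. We have not optimized the exponent 3 in Theorem 6. DETER uses the arms' exact knowledge of an atomless $\theta^*$, and we do not know how much shared secrecy is necessary. Finally, our upper bound lets the learner commit to its pulls, while our lower bound holds with or without that power.

## APPENDIX A: USEFUL FACTS

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. We use $\Phi(-x)\le e^{-x^2/2}$ for $x\ge0$, the log-concavity of $\Phi$, and the following results.

- **Fixed points [18].** A correspondence from a nonempty compact convex subset of a locally convex Hausdorff space to itself has a fixed point if it has a closed graph and nonempty convex values.
- **Perfect recall [19].** For a player who forgets nothing, any strategy that uses private random memory induces the same outcome law as a strategy that randomizes afresh at each view.
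- **Median Elimination [2].** A deterministic budget of $O(K\log(1/\delta)/\zeta^2)$ pulls suffices to return an arm with gap at most $\zeta/2$ with probability at least $1-\delta$. The proof uses only sub-Gaussian tails of sample means.

**The score.** We have $\psi'(\mu)=\operatorname{Cov}(\mathbf 1\{Y\ge4\},Y\mid3\le Y\le5)$. This is continuous and positive, and it is at most $1/2$ by Cauchy–Schwarz. Hence
$$|\partial_b\log a(y,b)|\le1\quad\text{wherever }a>0.\tag{1}$$
Also $a\le\delta/2$ for $|y|\le L$. Define the absolute constant
$$c_0=\tfrac16\min_{|\mu|\le1}\mathbb P(3\le Y\le5)\cdot\min_{|\mu|\le1}\psi'(\mu)^2\in(0,1).$$

**The constants.** We have $n=O(L^2/\zeta^2)$ and $e^L=(K/\delta\zeta)^{C_0}$. So an absolute $C_0$ can be chosen with
$$L\ge\max\{5,\log 6K\},\qquad \varepsilon<\frac{c_0\delta}{2K^4n}.\tag{2}$$
Since $\gamma\zeta\ge32L$ and $n\zeta^2\ge1681L^2$, it follows that
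$$\max\big\{3Ke^{-\gamma\zeta/16},\ e^{-n\zeta^2/512},\ (2/3)^{R/2}\big\}\le\frac\varepsilon2,\qquad \frac{\varepsilon}{\sqrt n}\le w\le\frac\zeta{16K}.\tag{3}$$

## APPENDIX B: PROOF OF LEMMA 4

Write $\mu=\mu_i$. The bid $b^\circ$ is accurate by (3). Put
$$s(b,\mu)=e^{\gamma b}\,\Phi\big(\sqrt n(\mu-b)\big).$$
Its logarithm is concave in $b$, with derivative $\gamma-\sqrt n\,\phi(0)/\Phi(0)=0$ at $b=\mu$. Thus $s(b,\mu)\le s(\mu,\mu)=e^{\gamma\mu}/2$.

An accurate bidder passes a contest audit with probability at least $\Phi(-1/3)>1/3$. Let $m=\max_{k\ne i}b_k$ and $Z=\sum_{k\ne i}s(b_k,\mu_k)$. Then
$$e^{\gamma m}/3\le Z\le Ke^{\gamma m}.$$
Let $V(b)=s(b,\mu)/(s(b,\mu)+Z)$, so that $V(b)\le V(\mu)$. Let $u(b)$ be the probability that $i$ is selected with bid $b$, given that the spot check does not stop the run.

**Step 1: $u(b)\le V(\mu)+\varepsilon$ for all $b$, and $u(b)\le V(b)+\varepsilon$ for accurate $b$.**

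*Contest.* We may assume $i\in S$, since otherwise $u(b)=0$. Here $b_I\le m+\zeta/2$, so every rival outside $S$ bids less than $m-\zeta/4$. Let $Z'$ be the part of $Z$ contributed by $S$. Then
$$Z-Z'\le3Ke^{-\gamma\zeta/4}Z\le\varepsilon Z/2.$$
In each draw, the probabilities that $i$ is drawn and passes, and that a rival is drawn and passes, are in the ratio $s(b,\mu):Z'$. So $i$ wins by passing with probability at most
$$\frac{s(b,\mu)}{s(b,\mu)+Z'}\le V(b)+\frac{Z-Z'}Z\le V(b)+\frac\varepsilon2.$$
If $i$ wins after $R$ failures, then rivals were audited at least $\lceil R/2\rceil$ times and always failed. This has probability at most $(2/3)^{R/2}\le\varepsilon/2$.

*Trigger with $i\ne I$.* The leader bids accurately, so $\mu_I>b_J+\zeta/2-w$. Arm $i$ can win only if the leader's average falls more than $\zeta/16$ below $\mu_I$. Hence $u(b)\le e^{-n\zeta^2/512}\le\varepsilon/2$.

*Trigger with $i=I$.* Now $b_J=m$ and $b>m+\zeta/2$.

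- If $\mu\le m+\zeta/16$, then $u(b)\le\varepsilon/2+e^{-n\zeta^2/512}\le\varepsilon$.
- If $\mu>m+\zeta/16$, then $V(\mu)\ge1-2Ke^{-\gamma\zeta/16}\ge1-\varepsilon$.
- If $b$ is accurate, then $V(b)\ge1-3Ke^{-\gamma\zeta/2}\ge1-\varepsilon$.

This proves Step 1.

**Step 2: $u(b)-u(b^\circ)\le(K+1)\varepsilon$ for all $b$.**

When $i$ bids $b^\circ$, all bids are accurate. Applying Step 1 to each rival $k$ bounds its conditional selection probability by $s(b_k,\mu_k)/\sum_js(b_j,\mu_j)+\varepsilon$. The $K$ probabilities sum to one, so $u(b^\circ)\ge V(b^\circ)-(K-1)\varepsilon$.

Since $0\le\mu-b^\circ\le\varepsilon/\sqrt n$, we have $s(b^\circ,\mu)\ge e^{-\varepsilon}s(\mu,\mu)$. Therefore $V(b^\circ)\ge V(\mu)-\varepsilon$. Combining these bounds with Step 1 proves the claim.

**Step 3: the spot check.**

For $Y\sim\mathcal N(\mu,1)$, let $h^\pm(b)=\frac1K\mathbb E[a(Y,b)\mathbf 1\{\pm Y>0\}]$. The overall selection probability of $i$ is
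$$P(b)=h^+(b)+c+Q(b)u(b),\qquad Q(b)=1-h^+(b)-h^-(b)-c'\in[0,1].$$
Here $c$ and $c'$ come from spot checks of other arms and do not depend on $b$. Expanding the quadratic score gives
$$h^+(\mu)-h^+(b)=\frac\delta{6K}\,\mathbb P(3\le Y\le5)\,(\psi(b)-\psi(\mu))^2,$$
$$h^-(b)-h^-(\mu)=\frac\delta{6K}\,\mathbb P(3\le-Y\le5)\,(\psi(-b)-\psi(-\mu))^2.$$
Both quantities lie between $c_0\delta(b-\mu)^2/K$ and $\delta(b-\mu)^2/K$. Now
$$P(b)-P(b^\circ)=Q(b)\big[u(b)-u(b^\circ)\big]+(1-u(b^\circ))\big[h^+(b)-h^+(b^\circ)\big]+u(b^\circ)\big[h^-(b^\circ)-h^-(b)\big].$$
If $|b-\mu|>w$, each of the last two brackets is at most $\varepsilon-c_0\delta w^2/K$. By Step 2 and (2),
$$P(b)-P(b^\circ)\le(K+2)\varepsilon-\frac{c_0\delta}{K^3n}<0.\qquad\blacksquare$$

## APPENDIX C: PROOF OF LEMMA 5

Realize the tie-breaking in line 2 by i.i.d. uniform tags. Call the triple $z=(\mu,b,\text{tag})$ the *profile* of an arm. By the tower property, it suffices to prove optimality given the record and the unordered set of profiles.

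Given this set, all $K!$ assignments of profiles to arms are equally likely. After the record is seen, each assignment is weighted by the likelihood of the record. The set determines which profiles are good, their ranking $z^{(1)},z^{(2)},\dots$ by bid, and whether line 3 or line 4 applies. We may assume that some profile is bad.

**Case 1: the run stops at the spot check.** The likelihood is proportional to $g(z)=\phi(y-\mu)a(y,b)$, evaluated at the profile of $A_0$. Let $\bar g_{\rm good}$ and $\bar g_{\rm bad}$ be the averages of $g$ over the good and the bad profiles.

The arms other than $A_0$ are exchangeable under the posterior. If $k$ profiles are good, the arms' posterior probabilities of being good sum to $k$. That of $A_0$ equals
$$\frac{k\bar g_{\rm good}}{k\bar g_{\rm good}+(K-k)\bar g_{\rm bad}}.$$
So $A_0$ is optimal if $\bar g_{\rm good}\ge\bar g_{\rm bad}$, and every other arm is optimal if $\bar g_{\rm good}\le\bar g_{\rm bad}$.

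We have $|y|\ge3$, so $\operatorname{sgn}(y)\,\partial_\mu\log\phi(y-\mu)\ge2$ on $[-1,1]$. For profiles $z,z'$ with $\mu\ge\mu'$, accuracy and (1) give
$$\operatorname{sgn}(y)\log\frac{g(z)}{g(z')}\ge2(\mu-\mu')-|b-b'|\ge\mu-\mu'-2w.$$
Fix a bad $z'$. Every good profile has a larger mean, and the best exceeds $\mu'$ by at least $\zeta$. Using $w\le\zeta/(16K)$, we get
$$\frac{\bar g_{\rm good}}{g(z')}\ge e^{-2w}\Big(1+\frac\zeta K\Big)\ge1\quad(y>0),\qquad \frac{\bar g_{\rm good}}{g(z')}\le e^{2w}\Big(1-\frac\zeta{2K}\Big)\le1\quad(y<0).$$
The output is therefore optimal for either sign.

**Case 2: contest.** The output lies in $S$. Its gap is at most $3\zeta/4+2w<\zeta$, so it is surely good.

**Case 3: trigger.** Let $A$ be the audited arm, $\bar y$ its average, and $B$ the output. The profile $z^{(1)}$ is good. So $B$ is surely good unless $A\ne B$, $\bar y<b^{(2)}+\zeta/8$, and $z^{(2)}$ is bad. Assume all three.

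The spot check contributes the factor $\phi(y-\mu)(1-a(y,b))$, evaluated at the profile of $A_0$. Since $|y|\le L$, this factor varies across assignments by a ratio of at most $2e^{2L+1/2}\le e^{3L}$. Normalize it to lie in $[e^{-3L},1]$.

Put $\ell(\mu)=e^{-n(\bar y-\mu)^2/2}$. Up to a common constant, the remaining factor of the likelihood is:

- $(1-\varepsilon/2)\,\ell(\mu^{(1)})$ if $(A,B)$ have profiles $(z^{(1)},z^{(2)})$;
- $\frac\varepsilon{2(K-1)}\,\ell(\mu_A)$ if $B$ has profile $z^{(1)}$;
- zero otherwise.

Only the first possibility makes $B$ bad. Its total weight is at most $(K-2)!\,\ell(\mu^{(1)})$.

Fix any $j\ne B$. We find at least $(K-3)!$ assignments in which $B$ has profile $z^{(1)}$, arm $j$ is bad, and $|\mu_A-b^{(2)}|\le w$.

- If $j=A$, give $A$ the profile $z^{(2)}$.
- If $j\ne A$, give $A$ whichever of $z^{(2)},z^{(3)}$ has the larger mean, and give the other to $j$. Then $\mu_j\le\mu^{(2)}\le\mu_A\le b^{(2)}+w$, as required.

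In these assignments, $\mu^{(1)}>b^{(2)}+\zeta/2-w$ and $w\le\zeta/16$ give
$$\log\frac{\ell(\mu_A)}{\ell(\mu^{(1)})}=n(\mu^{(1)}-\mu_A)\Big(\frac{\mu^{(1)}+\mu_A}2-\bar y\Big)\ge n\cdot\frac{3\zeta}8\cdot\frac\zeta{16}\ge39L^2.$$
The weight of "$j$ is bad" divided by the weight of "$B$ is bad" is thus at least
$$e^{-3L}\cdot\frac{\varepsilon}{2K^2}\cdot e^{39L^2}\ge e^{39L^2-6L}>1.$$
Hence $B$ is optimal. $\blacksquare$

## APPENDIX D: PROOF OF THEOREM 6

**Choosing the bidding rule.** We use the standard compactness argument for Bayesian games [20]. Let $\mathcal M$ be the set of measurable bidding rules that use only accurate bids, identified up to $F$-null sets. It is a nonempty, convex, weak-* compact and metrizable subset of $L^\infty(F)^{\mathcal B}$.

Let $U(\beta',\beta)$ be an arm's selection probability in Algorithm 1 when it uses $\beta'$ and all others use $\beta$. This is a finite sum of integrals of $\beta'(b_1\mid\mu_1)\prod_{k\ge2}\beta(b_k\mid\mu_k)$ against bounded functions, under $F^{\otimes K}$. It is linear in $\beta'$. It is jointly continuous because products of one-variable functions span a dense subspace of $L^1(F^{\otimes K})$.

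The fixed-point theorem gives a $\beta\in\mathcal M$ that maximizes $U(\cdot,\beta)$ over $\mathcal M$. By Lemma 4, replacing inaccurate bids by $b^\circ$ can only help. So $\beta$ maximizes $U(\cdot,\beta)$ over all bidding rules.

**Equilibrium.** Let arm $i$ deviate from $\boldsymbol\sigma^\beta$. The other $K-1$ arms form a strict majority, so its reports after round 1 have no effect. Its first report decrypts to some pair $(b_i,\omega_i)$.

By Assumption 1, the rivals' means, bids and seed shares are independent of $(x_i,\theta^*)$ and of the private randomness of arm $i$. In particular, the seed is uniform and independent of all means and bids. The payoff from the deviation is therefore $U(\beta',\beta)\le U(\beta,\beta)$, where $\beta'$ is the conditional law of $b_i$ given $\mu_i$.

**Credibility.** Under $\boldsymbol\sigma^\beta$, the key $\kappa$ is uniform and independent of the means, bids, seed shares and reward noise. So $(c_1,\dots,c_K)$ is independent of all these variables. The rest of the transcript carries the same information as the record. Conditioning on $H$ thus gives the same posterior on the means as conditioning on the record, and Lemma 5 applies.

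**Failure probability.** The spot check stops with probability at most $\delta/2+2e^{-(L-1)^2/2}\le\delta/2+\varepsilon$. The contest always outputs a good arm. Line 4 outputs the good arm $I$ except with probability at most $\varepsilon/2$, as in Step 1 of Appendix B. By (2), the total is at most $\delta$. At most $1+Rn$ pulls are made. $\blacksquare$

## APPENDIX E: PROOF OF THEOREM 8

Since $\theta^*$ is public, every view is a function of the transcript. An arm's only other information is whether it is high. After the learner stops, let all arms send a fixed dummy report until round $N$.

For round $t$ and view $v$, let $f^0_{t,i}(v,\cdot)$ and $f^1_{t,i}(v,\cdot)$ be the densities of the low and high report distributions with respect to their average. On standard Borel spaces these can be chosen jointly measurable. A report $m$ is a *concession* if $f^1_{t,i}(v,m)=0$. Let $\tau_i$ be the first round in which arm $i$ concedes, with $\tau_i=\infty$ if it never does. In equilibrium, a high arm almost surely never concedes.

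**Proof of Lemma 11.** As a reference law for $H$, let every arm use its average report distribution and let all rewards be $\mathcal N(0,1)$. Given the types, the density of $H$ with respect to this law is a product over arms. The factor of arm $i$ is
$$\Lambda_i^0=\prod_tf^0_{t,i}\quad\text{if it is low},\qquad \Lambda_i^1=\prod_tf^1_{t,i}\prod_{\text{rewards }r\text{ of }i}e^{\zeta r-\zeta^2/2}\quad\text{if it is high}.$$
Hence
$$\mathbb P(\mu_i=\zeta\mid H)=\frac{p\Lambda_i^1}{p\Lambda_i^1+(1-p)\Lambda_i^0},$$
which vanishes exactly when $\tau_i<\infty$. Moreover,
$$\mathbb P(\Delta_i\ge\zeta\mid H)=\mathbb P(\text{some arm is high}\mid H)-\mathbb P(\mu_i=\zeta\mid H).$$
A credible output therefore maximizes $\mathbb P(\mu_i=\zeta\mid H)$, and the lemma follows. $\blacksquare$

**Proof of Lemma 12.** Take all expectations in equilibrium, given that arm $i$ is high. Let $X=\mathbf 1\{i_{\rm out}=i\}$. Let $v_t$ and $m_t$ be the arm's view and report in round $t$, and put
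$$Q_t=\mathbb E[X\mid v_t,m_t],\qquad V_t=\mathbb E[X\mid v_t].$$

The high type may reweight its round-$t$ report distribution by the density $1+Q_t-V_t\ge0$ and leave the other rounds unchanged. This changes its payoff by
$$\mathbb E[(Q_t-V_t)X]=\mathbb E[(Q_t-V_t)^2].$$
Equilibrium forces $Q_t=V_t$ almost surely.

Let $d_t(v_t,m_t)$ be the density of $\sigma_i'$ with respect to $\sigma_i^1$ in round $t$. Put $M_t=\prod_{s\le t}d_s$, with $M_0=1$. By perfect recall, $M_{t-1}$ is a function of $v_t$. Also $\mathbb E[d_t\mid v_t]=1$. Thus
$$\mathbb E[M_tX]=\mathbb E[M_tQ_t]=\mathbb E[M_tV_t]=\mathbb E[M_{t-1}V_t]=\mathbb E[M_{t-1}X].$$
The payoff of $\sigma_i'$ is $\mathbb E[M_NX]=\mathbb E[X]=W_i$. $\blacksquare$

**Proof of Lemma 13.** Define
$$D_i=\{i_{\rm out}=i,\ \tau_i=\infty\},\qquad E_i=\{\max_j\tau_j=\tau_i<\infty\},\qquad G_i=D_i\cup E_i.$$
The union $\bigcup_iE_i$ is the event that all arms concede.

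*The hold-out strategy.* Let $\sigma_i'$ draw reports from $\sigma_i^0$ until the first draw that is a concession. It discards that draw and follows $\sigma_i^1$ from that round on. Under $\sigma_i'$, let $\tau_i$ denote the round of this switch, and define $D_i$ and $E_i$ accordingly. For either value of $\mu_i$, the following hold.

(a) The events $D_i$ and $E_i$ have the same probabilities under $\sigma_i'$ as under $\sigma_i^0$. Indeed, the two runs can be coupled to agree up to and including the rivals' reports in round $\tau_i$, and throughout if $\tau_i=\infty$.

(b) At every view, the report distribution of $\sigma_i'$ is absolutely continuous with respect to that of $\sigma_i^1$. The two reward laws are also equivalent. So the transcript law is absolutely continuous with respect to the equilibrium law, and Lemma 11 still applies. On $E_i$, every rival has conceded and arm $i$ never sends a concession. Thus $i$ is selected almost surely on $E_i$.

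It follows that the payoff of $\sigma_i'$ is the probability of $G_i$ under $\sigma_i^0$, plus the probability under $\sigma_i'$ of
$$O_i=\{i_{\rm out}=i,\ \tau_i<\infty\}\setminus E_i.$$

*Counting the last conceders.* Let $e_i$ be the probability of $O_i$ when arm $i$ is low and plays $\sigma_i'$. The low type does not gain from $\sigma_i'$, and only low arms concede in equilibrium. Cancelling the probability of $D_i$ and multiplying by $1-p$ gives
$$\mathbb P(i_{\rm out}=i,\ \tau_i<\infty)\ge\mathbb P(E_i)+(1-p)e_i.$$
Summing over $i$ and using Lemma 11, we obtain
$$\mathbb P\Big(\bigcup_iE_i\Big)\ge\sum_i\mathbb P(E_i)+(1-p)\sum_ie_i.$$
So every $e_i$ is zero, and the events $E_i$ are almost surely disjoint. The events $D_i$ are disjoint from one another and from every $E_j$. Since $\mathbb P_0\ll\mathbb P$, we get $\sum_i\mathbb P_0(G_i)\le1$.

*Passing to the high type.* Under $\sigma_i'$, changing $\mu_i$ from $0$ to $\zeta$ multiplies the law of the run by a positive Gaussian likelihood ratio. So $O_i$ remains a null event, and a high arm earns $\tilde{\mathbb P}_i(G_i)$ from $\sigma_i'$. By (b) and Lemma 12, this equals $W_i$. $\blacksquare$

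**Proof of Theorem 8.** Let $\mathbb P_i$ be $\tilde{\mathbb P}_i$ conditioned on all other arms being low. Put
$$q=\frac1K\sum_i\mathbb P_i(G_i^c),\qquad x=Kp=\sqrt\delta\le\frac18.$$

*Bounding $q$.* Lemma 13 gives $1-W_i\ge(1-p)^{K-1}\mathbb P_i(G_i^c)\ge(1-x)\mathbb P_i(G_i^c)$. Some arm is high with probability at least $x-x^2/2$. Therefore
$$\delta\ge\mathbb P(\text{some arm is high})-p\sum_iW_i\ge x(1-x)q-\frac{x^2}2,$$
which yields $q\le2\sqrt\delta$.

*Change of measure.* Under both $\mathbb P_0$ and $\mathbb P_i$, every arm plays its low strategy. The two transcript laws differ only through the rewards of arm $i$. If $N_i$ counts its pulls, the chain rule gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_i)=\frac{\zeta^2}2\,\mathbb E_0[N_i].$$
By Lemma 13, $\alpha:=\frac1K\sum_i\mathbb P_0(G_i^c)\ge1/2$. Data processing and the joint convexity of the binary relative entropy $\mathrm{kl}$ now give
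$$\frac{T\zeta^2}{2K}\ge\mathrm{kl}(\alpha,q)\ge\frac12\log\frac1q-\log2\ge\frac14\log\frac1{64\delta}.$$
This is the lower bound.

*Achievability.* Let the arms send constant reports. Let the learner ignore all reports, pull as Median Elimination does, and output an arm that minimizes the posterior probability of being bad given the pulls and rewards. This pair is credible. Its failure probability is at most that of Median Elimination. $\blacksquare$

## REFERENCES

[1] X. Li and Z. Zhong, "MESHA: Mechanism-enforced sequential halving for strategic linear bandits," arXiv:2607.14706, 2026.

[2] E. Even-Dar, S. Mannor, and Y. Mansour, "Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems," *JMLR*, 2006.

[3] S. Mannor and J. N. Tsitsiklis, "The sample complexity of exploration in the multi-armed bandit problem," *JMLR*, 2004.

[4] J. Yang and V. Y. F. Tan, "Minimax optimal fixed-budget best arm identification in linear bandits," *NeurIPS*, 2022.

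[5] M. Braverman, J. Mao, J. Schneider, and S. M. Weinberg, "Multi-armed bandit problems with strategic arms," *COLT*, 2019.

[6] T. Kleine Buening, A. Saha, C. Dimitrakakis, and H. Xu, "Strategic linear contextual bandits," *NeurIPS*, 2024.

[7] F. Khalil, "Auditing without commitment," *RAND Journal of Economics*, 1997.

[8] E. Ben-Porath, E. Dekel, and B. L. Lipman, "Mechanisms with evidence: Commitment and robustness," *Econometrica*, 2019.

[9] F. Silva, "The importance of commitment power in games with imperfect evidence," *American Economic Journal: Microeconomics*, 2020.

[10] F. Silva, "Information transmission in persuasion models with imperfect verification," *Theoretical Economics*, 2024.

[11] J. Hörner and P. Onuchic, "Separating the wheat from the chaff," arXiv:2601.00653, 2026.

[12] H. Bester and R. Strausz, "Contracting with imperfect commitment and noisy communication," *Journal of Economic Theory*, 2007.

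[13] F. Forges, "Universal mechanisms," *Econometrica*, 1990.

[14] D. Gerardi, "Unmediated communication in games with complete and incomplete information," *Journal of Economic Theory*, 2004.

[15] D. Fotakis, C. Tzamos, and E. Zampetakis, "Mechanism design with selective verification," *ACM EC*, 2016.

[16] D. Rahman, "But who will monitor the monitor?" *American Economic Review*, 2012.

[17] G. W. Brier, "Verification of forecasts expressed in terms of probability," *Monthly Weather Review*, 1950.

[18] I. L. Glicksberg, "A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points," *Proceedings of the AMS*, 1952.

[19] R. J. Aumann, "Mixed and behavior strategies in infinite extensive games," in *Advances in Game Theory*, 1964.

[20] P. R. Milgrom and R. J. Weber, "Distributional strategies for games with incomplete information," *Mathematics of Operations Research*, 1985.
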